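\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ropt}{\mathrm{Reg}^{\ast}}
\newcommand{\Rone}{\mathrm{Reg}^{\mathrm{once}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\bfx}{\mathbf{x}}

\title{\LARGE\bf Differentially Private Learning in Games:\\ When Is One Payoff Perturbation Enough?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
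We study repeated network games in which a player's actions are public and her entire payoff function must remain differentially private. She may perturb her payoff once, or spend her privacy budget as play unfolds. We determine what each option costs in regret. Over an unbounded horizon, a single private release is exactly optimal among all strategies, for every bounded equicontinuous class of concave payoffs and every adjacency relation. For linear-quadratic payoffs with $k$ private coefficients, we find the minimax regret up to universal constants, jointly in $k$, the horizon, the curvature and the privacy parameters. Whenever a single release is useful, it becomes optimal only at horizons exponential in $k$. For general concave payoffs we also find the minimax regret, and show that a single release cannot give small regret at all. The optimal rates are attained by an algorithm that perturbs the payoff once and then corrects it with occasional private bits.
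\end{abstract}

\section{Introduction}

Players in markets and in traffic or communication networks act repeatedly, watch their neighbors, and adapt. Nash equilibrium (NE) seeking, best-response dynamics and no-regret learning are the standard models of this process. No-regret learning requires no cooperation from the other players: a player does almost as well as her best fixed action, whatever her neighbors do.

Every action is also evidence about the payoff function that produced it. Neighbors can choose their own actions to extract this evidence, for as long as the interaction lasts. A guarantee of differential privacy for the payoff function must therefore cover the whole history of play.
\medskip

{\noindent\bf Problem of Interest\quad}Chen and Shi \cite{CS}, building on \cite{NTC}, proposed that each player perturb her payoff function once and then use it in any of these processes. Their argument is that noise added to messages, as in \cite{YHXX}, must grow with the operating time, whereas a single perturbation does not. They prove privacy for linear-quadratic (LQ) games and bound the displacement of the NE. We ask whether the argument itself is right for learning. What is the least regret compatible with a private payoff function, and when does one perturbation attain it?

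Kearns et al. \cite{KPRU} run no-regret algorithms on noisy payoffs for a fixed number of rounds, under approximate privacy and with a trusted mediator. Liu, Farina and Ozdaglar \cite{LFO} treat polymatrix games without a mediator. They show that error and privacy loss cannot both vanish when all channels are observed. Neither work determines the optimal regret as a function of the horizon.

Private online learning \cite{AS,AFKT} protects the loss of a single round. As noted in \cite{LFO}, this does not protect a payoff function, which enters every round. In that model, Asi et al. \cite{AFKT} separate pure from approximate privacy using at least $2T$ actions over $T$ rounds. In our model a separation occurs with one scalar action.
\medskip

{\noindent\bf Contributions\quad}Suppose that changes of size $\mu$ in the marginal payoff are to be hidden with $(\epsilon,\delta)$-differential privacy, and that average regret is measured at all times between a polynomial burn-in $T_0$ and a horizon $T$. Put $J=1+\ln(T/T_0)$.
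\begin{itemize}
\item For LQ payoffs with $k$ private coefficients and curvature $l\in[0,1]$, the minimax average regret is, up to universal constants, $\Gamma^2/(l+\Gamma)$, where $\Gamma$ is the smaller of $1$ and
\[
\frac{\mu}{\epsilon}\sqrt{\min\{k,J\}\,\min\Big\{k,\ln\frac1\delta,\frac{\epsilon}{\mu}\Big\}} .
\]
The optimum for a single perturbation is obtained by setting $J=\infty$. The optimum for general concave payoffs is obtained by setting $k=\infty$ (Theorem~\ref{thm:main}).
\item Over an unbounded horizon, a single release is optimal with no loss even in the constant, for any adjacency relation (Theorem~\ref{thm:forever}).
\item We propose an algorithm that attains the minimax rates. It also approaches the NE of strongly monotone games, with no parametric assumption on the payoffs (Theorems~\ref{thm:upper} and~\ref{thm:ne}).
\end{itemize}
\medskip

{\noindent\bf Organization\quad}Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:algorithm} presents the algorithm. Section~\ref{sec:concave} treats concave and monotone games. Section~\ref{sec:lq} proves the lower bounds and the minimax formula. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

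\section{Problem Formulation}\label{sec:problem}

\subsection{Network Games}
There are $n$ players on a graph. As in \cite{CS}, each chooses a scalar action from a compact interval, which we normalize to $[-1,1]$. Fix one player, and let $y\in\mcY$ be the action profile of her neighbors. Here $\mcY$ is a compact metric space, such as a box or a finite set.

Her payoff $f(x,y)$ is continuous, and it is concave and continuously differentiable in $x$. Her marginal payoff is $\phi=\partial f/\partial x$. For $l\in[0,1]$, let $\mcF_l$ be the class of payoffs for which $|\phi|\le2$ and $f+lx^2/2$ is concave in $x$.
\medskip

{\noindent\bf No-regret Learning\quad}In round $t$, the actions $x_t$ and $y_t$ are chosen simultaneously and then become public. A \emph{strategy} $\pi$ specifies the law of $x_t$ given $f$ and the earlier history. An \emph{opponent} specifies the law of $y_t$ given the earlier history. Algorithms with hidden random states induce such conditional laws and are included. The regret is
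\[
R_t=\max_{|u|\le1}\sum_{s\le t}\big[f(u,y_s)-f(x_s,y_s)\big].
\]

\subsection{Problem Definition}
We use the $\mathcal W$-adjacency of \cite{NTC,CS}, with a ball in the uniform norm of marginal payoffs.

\begin{definition}[$\mu$-adjacency]
Payoffs $f$ and $f'$ are adjacent if $\|\phi-\phi'\|_\infty\le\mu$.
\end{definition}

\begin{definition}[$(\epsilon,\delta)$-differential privacy]
A randomized map on a class $\mcF$ is private if
\[
\Prob_f(E)\le e^{\epsilon}\,\Prob_{f'}(E)+\delta
\]
for all adjacent $f,f'\in\mcF$ and all output events $E$. A strategy is private if, against every opponent, the history through round $T$ is private.
\end{definition}

The other players together form an opponent. Hence, if all players use private strategies, the history of the whole network protects each payoff function.

\begin{definition}[Minimax regret]
For $T_0\le T\le\infty$, let $\Reg(\pi)$ be the supremum of $\E[R_t^+]/t$ over $f\in\mcF$, all opponents and all rounds $T_0\le t\le T$. Let $\Ropt(\mcF)$ be its infimum over private strategies.
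\end{definition}

Write $\sigma=\mu/\epsilon$, $L=\ln(1/\delta)$ and $J=1+\ln(T/T_0)$, with $L=\infty$ when $\delta=0$. Define
\begin{align*}
\Gamma(k,J)&=\min\Big\{1,\sigma\sqrt{\min\{k,J\}\min\{k,L,1/\sigma\}}\Big\},\\
\Psi_l(a)&=a^2/(l+a).
\end{align*}
The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. The function $\Psi_l$ is increasing, and $a\asymp a'$ implies $\Psi_l(a)\asymp\Psi_l(a')$.

\begin{assumption}\label{as:par}
We have $0<\mu\le\epsilon\le1$ and $0\le\delta\le10^{-4}\epsilon^2$. The integer $T_0$ is at least $C_0\sigma^{-4}$, where $C_0$ is a sufficiently large universal constant.
\end{assumption}

\subsection{Functional Perturbation}
\begin{definition}[One-shot strategy]
A one-shot strategy applies a private map to $f$ before play starts, and afterwards uses only its output, the history and fresh randomness. Let $\Rone(\mcF)$ be the infimum of $\Reg(\pi)$ over these strategies.
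\end{definition}

This covers any private payoff perturbation followed by any learning rule. By post-processing, $\Ropt\le\Rone$. An optimal strategy faces two difficulties:
\begin{itemize}
\item Every further use of $f$ consumes privacy, so $f$ can influence the actions only through a limited amount of information.
\item An opponent may know the error of a released payoff, and may steer the player to the actions at which that error is most harmful.
\end{itemize}

\section{The Proposed Algorithm}\label{sec:algorithm}

\subsection{Perturb-and-Correct Algorithm}
Algorithm~\ref{alg:pc} starts from an approximation $\hat\phi$ of $\phi$. This is either the marginal payoff of a privately perturbed payoff, or zero. The player runs gradient ascent on $\hat\phi$ and records the residual $\phi-\hat\phi$ separately in a few bins of her action space. From time to time she summarizes the residuals of a bin by one random bit. She applies this correction during her next visits \emph{to the same bin}.

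\begin{algorithm}[t]
\caption{Perturb-and-Correct}\label{alg:pc}
\begin{algorithmic}[1]
\REQUIRE $\hat\phi$ with $|\hat\phi|\le2$; $\zeta\in(0,8]$; an integer $K\ge1$; $l$; $T_0$.
\STATE Set $\alpha=\zeta/K$, $\nu=\max\{l,\alpha\}$, $\gamma=\nu/200$, $x_1=0$.
\STATE Epoch $e\ge0$ consists of the $H_e=2^e$ rounds in $[2^e,2^{e+1})$. Let $\bar x_e$ be the average action of epoch $e-1$, with $\bar x_0=0$. Set
\[
\kappa_e=K\min\{1,(H_e/T_0)^{1/4}\},\qquad K_e=\lfloor\kappa_e\rfloor .
\]
If $K_e=0$, use $c_t=0$ in this epoch and skip Steps 3, 4 and 6.
\STATE Set $\lambda_e=10\zeta/(\gamma K_e)$. Cut $(-\pi/2,\pi/2)$ into $K_e$ equal intervals. The bins are their preimages in $[-1,1]$ under $x\mapsto\arctan((x-\bar x_e)/\lambda_e)$.
\STATE Set $h_e=\lceil H_e/K_e^3\rceil$. Group the visits to each bin in this epoch into consecutive batches of sizes $n^{(m)}=h_e\min\{m,K_e\}$, $m\ge1$. During a bin's first batch its correction is $0$.
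\STATE In round $t$, play $x_t$ and observe $y_t$. Let $r_t$ be $(\phi-\hat\phi)(x_t,y_t)$ clipped to $[-\zeta,\zeta]$. With $c_t$ the correction of the bin of $x_t$, set
\begin{align*}
g_t&=\hat\phi(x_t,y_t)+c_t-(\nu-l)x_t,\\
x_{t+1}&=\mathrm{Proj}_{[-1,1]}\big(x_t+2g_t/(\nu t)\big).
\end{align*}
\STATE When batch $m$ of a bin ends, let $\bar r$ be the average of its $r_t$. Draw $B\in\{\pm2\zeta\}$ with $\Prob(B=2\zeta)=\frac12+\frac{\bar r}{4\zeta}$. The bin's correction during batch $m+1$ is $Bn^{(m)}/n^{(m+1)}$.
\end{algorithmic}
\end{algorithm}

The gradient step is standard \cite{HAK}, and so is the unbiased random bit \cite{DJW}. The algorithm differs from earlier mechanisms in two ways:
\begin{itemize}
\item In \cite{NTC,CS} the perturbed payoff is final. Here it reduces the range $\zeta$ of what remains to be communicated.
\item In \cite{YHXX,KPRU,LFO} noise is added at every step, regardless of the current action. Here corrections are rare, and each is applied close to the actions at which its residuals arose. Steering the player therefore gains the opponent little.
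\end{itemize}

\subsection{Privacy Guarantee}
\begin{lemma}\label{lem:bits}
For fixed $\hat\phi$ and any opponent, the history through round $T$ is a post-processing of at most $9K^2J$ adaptively chosen bits, each $(\mu/\zeta,0)$-differentially private.
\end{lemma}
\noindent{\it Proof.} Fix the opponent's random seed. The history is then determined by the bits. Given the earlier bits, adjacent payoffs change $\bar r$ by at most $\mu$. Both outcome probabilities are at least $1/4$, so they change by a factor of at most $1+\mu/\zeta$.

Epoch $e$ completes at most $K_e^2$ batches of size less than $h_eK_e$, and at most $H_e/(h_eK_e)\le K_e^2$ others. The total is at most
\[
2\sum_{H_e\le T}\kappa_e^2\le2K^2\big(4.5+\log_2(T/T_0)\big)\le9K^2J .
\]
\hfill$\square$

\subsection{Cancellation Guarantee}
Put $V_t(u)=\sum_{s\le t}(u-x_s)^2$. The next lemma shows that the corrections cancel the residuals for all comparators $u$ at once.

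\begin{lemma}\label{lem:cancel}
For every opponent and $t\ge T_0$ there is a random variable $\Xi_t\ge0$ such that
\[
\sum_{s\le t}(r_s-c_s)(u-x_s)\le\frac\nu8V_t(u)+\Xi_t
\]
for all $|u|\le1$, and $\E\,\Xi_t\le\frac C\nu\big(\alpha^2t+K\ln(2t)\big)$.
\end{lemma}
\noindent{\it Proof.} Consider the rounds $s\le t$ of one epoch with $K_e\ge1$, and abbreviate $H,h,\lambda,\bar x$. Put
\[
U_e=H(u-\bar x)^2,\qquad W_e=\sum_s(u-x_s)^2 .
\]
Let $v_b$ count the visits to bin $b$, and let $z_b$ be the point of its closure nearest to $\bar x$. For $x$ in bin $b$, the point $z_b$ lies between $\bar x$ and $x$. Hence
\begin{align}
\sum_bv_b(u-z_b)^2&\le U_e+W_e,\label{eq:q1}\\
\sum_bv_b(z_b-\bar x)^2&\le\sum_s(x_s-\bar x)^2\le2(U_e+W_e).\label{eq:q2}
\end{align}
We write $u-x_s=(z_{b(s)}-x_s)+(u-z_{b(s)})$, where $b(s)$ is the bin of $x_s$, and bound three contributions.

\emph{Bin width.} The mean value theorem for $\tan$ gives
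\[
|x_s-z_{b(s)}|\le\frac{\pi}{K_e\lambda}\big(\lambda^2+(x_s-\bar x)^2\big).
\]
We have $|r_s-c_s|\le3\zeta$ and $3\pi\zeta/(K_e\lambda)\le\gamma$. By \eqref{eq:q2}, the terms $z_{b(s)}-x_s$ contribute at most
\[
2\gamma(U_e+W_e)+100\zeta^2H/(\gamma K_e^2).
\]

\emph{Pending corrections.} Index the completed batches by $j$. Batch $j$ has size $n_j$, bin $b_j$ and error $\xi_j=B_j-\bar r_j$. Then
\[
\sum_{s:\,b(s)=b}(r_s-c_s)=P_b-\sum_{j:\,b_j=b}n_j\xi_j ,
\]
where $P_b$ is the sum of the residuals of the unfinished batch and the unused part of the last correction. If the bin has completed no batch, then $|P_b|\le\zeta v_b\le\zeta\sqrt{v_bh}$. If it has completed $m\ge1$ batches, then $n^{(m)}\le\sqrt{2v_bh}$ and $n^{(m+1)}\le2n^{(m)}$, so $|P_b|\le4\zeta n^{(m)}\le6\zeta\sqrt{v_bh}$. Young's inequality and \eqref{eq:q1} give
\[
\sum_bP_b(u-z_b)\le\gamma(U_e+W_e)+9\zeta^2K_eh/\gamma .
\]

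\emph{Noise.} What remains is $(\bar x-u)M_1+M_2$, where
\[
M_1=\sum_jn_j\xi_j,\qquad M_2=\sum_jn_j\xi_j(z_{b_j}-\bar x).
\]
Given everything before its draw, $\xi_j$ has mean zero and takes two values $4\zeta$ apart. Also $n_j\le K_eh$ and $\sum_jn_j\le H$. Thus
\[
(\bar x-u)M_1\le\gamma U_e+M_1^2/(4\gamma H),
\]
and the last term has mean at most $\zeta^2K_eh/\gamma$.

Let $Y=M_2-\gamma\sum_jn_j(z_{b_j}-\bar x)^2$ and $\tau=\gamma/(2\zeta^2K_eh)$. Hoeffding's lemma, applied to each draw in turn, gives $\E e^{\tau Y}\le1$. Hence $\E Y^+\le1/\tau$. By \eqref{eq:q2}, $M_2\le2\gamma(U_e+W_e)+Y^+$.

\emph{Summation.} We have $K_eh\le H/K_e^2+K_e$ and $K_e\ge\kappa_e/2$. So the epoch contributes at most $6\gamma(U_e+W_e)$ plus a nonnegative term, not depending on $u$, whose mean is at most
\[
C\zeta^2\gamma^{-1}\big(H_e/\kappa_e^2+K\big).
\]
The same holds if $K_e=0$, since then $\kappa_e<1$ and $\sum_sr_s(u-x_s)\le\gamma W_e+\zeta^2H_e/(4\gamma)$.

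Jensen's inequality gives $U_e\le2W_{e-1}$ for $e\ge1$, and $U_0=W_0$. The quadratic terms therefore sum to at most $24\gamma V_t(u)\le\nu V_t(u)/8$. Finally,
\[
\sum_{H_e\le t}\frac{H_e}{\kappa_e^2}\le\frac1{K^2}\sum_{H_e\le t}\big(H_e+\sqrt{H_eT_0}\big)\le\frac{6t}{K^2},
\]
and there are at most $\log_2(2t)$ epochs. \hfill$\square$

\section{Concave and Monotone Games}\label{sec:concave}

\subsection{Regret Bound}
\begin{theorem}\label{thm:upper}
Let $f\in\mcF_l$.

(i) Put $\Delta=(\|\phi-\hat\phi\|_\infty-\zeta)^+$. For every opponent and $t\ge T_0$, Algorithm~\ref{alg:pc} satisfies
\[
\frac{\E R_t^+}{t}\le\frac C\nu\Big(\alpha^2+\E\Delta^2+\frac{K\ln(2t)}t\Big).
\]

(ii) Under Assumption~\ref{as:par}, $\Ropt(\mcF_l)\le C\Psi_l(\Gamma(\infty,J))$.
\end{theorem}
\noindent{\it Proof.} For (i), note that $|g_s|\le C$. Since projection is nonexpansive,
\[
g_s(u-x_s)\le\frac{\nu s}4\big[(u-x_s)^2-(u-x_{s+1})^2\big]+\frac C{\nu s}.
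\]
Summing gives
\begin{equation}\label{eq:ogd}
\sum_{s\le t}g_s(u-x_s)\le\frac\nu4V_t(u)+\frac{C\ln(2t)}\nu .
\end{equation}
The function $f-(\nu-l)x^2/2$ is $\nu$-strongly concave, and $\nu-l\le\alpha^2/\nu$. Hence the regret against $u$ is at most
\begin{multline}\label{eq:master}
\sum_{s\le t}\big[(\phi-\hat\phi)(x_s,y_s)-c_s\big](u-x_s)\\
-\frac\nu4V_t(u)+\frac{\alpha^2t+C\ln(2t)}{\nu}.
\end{multline}
Replacing $(\phi-\hat\phi)(x_s,y_s)$ by $r_s$ changes the sum by at most
\[
\Delta\sum_{s\le t}|u-x_s|\le\frac\nu8V_t(u)+\frac{2\Delta^2t}\nu .
\]
After applying Lemma~\ref{lem:cancel}, the terms in $V_t(u)$ cancel. The remaining bound is nonnegative and does not depend on $u$, which proves (i).

For (ii), take $\hat\phi=0$ and $\zeta=2$, so that $\Delta=0$. Set
\[
N=\max\{1/\sigma,\,1/(\sigma^2L)\},\qquad K=\big\lfloor\sqrt{N/(9J)}\big\rfloor .
\]
Then $\Gamma(\infty,J)=\min\{1,\sqrt{J/N}\}$. If $K=0$, this is at least $1/3$, and a constant action suffices because $R_t\le4t$.

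Let $K\ge1$. Lemma~\ref{lem:bits} gives at most $N$ bits, each with parameter $\epsilon_0=\mu/2$. If $N=1/\sigma$, basic composition gives privacy. Otherwise we use advanced composition \cite{DRV}: such bits are jointly $(\epsilon',\delta)$-differentially private with
\[
\epsilon'=\epsilon_0\sqrt{2NL}+N\epsilon_0(e^{\epsilon_0}-1)\le\frac\epsilon{\sqrt2}+\frac{\epsilon^2}{2L}\le\epsilon .
\]
Moreover $K\le1/\sigma$ and $\sigma\le\alpha\le12\Gamma(\infty,J)$. For $t\ge\sigma^{-4}$,
\begin{equation}\label{eq:burn}
K\ln(2t)/t\le C\sigma^{-1}t^{-3/4}\le C\sigma^2 .
\end{equation}
Now (ii) follows from (i) and $\alpha^2/\nu\le2\Psi_l(\alpha)$. \hfill$\square$

\subsection{Accuracy of the Nash Equilibrium}
Let $\phi_i$ be the marginal payoff of player $i$. As in \cite{CS}, the game is $l$-strongly monotone if, for all profiles $\bfx,\bfx'$,
\[
\sum_i\big(\phi_i(\bfx)-\phi_i(\bfx')\big)(x_i-x_i')\le-l\|\bfx-\bfx'\|^2 .
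\]

\begin{theorem}\label{thm:ne}
Let Assumption~\ref{as:par} hold. Suppose that the game is $l$-strongly monotone with $0<l\le1$, that $|\phi_i|\le2$, and that all players use the private strategy of Theorem~\ref{thm:upper}(ii). Then its NE $\bfx^\ast$ satisfies, for $T_0\le t\le T$,
\[
\frac1t\sum_{s\le t}\E\|\bfx_s-\bfx^\ast\|^2\le\frac{Cn\,\Gamma(\infty,J)^2}{l^2}.
\]
\end{theorem}
\noindent{\it Proof.} The left side is at most $4n$, so we may assume $K\ge1$ and $\alpha\le l$. Then $\nu=l$. Monotonicity and the first-order condition at $\bfx^\ast$ give
\[
l\|\bfx_s-\bfx^\ast\|^2\le\sum_i\phi_i(\bfx_s)(x_i^\ast-x_{i,s}).
\]
Sum over $s$, and apply \eqref{eq:ogd} and Lemma~\ref{lem:cancel} to each player with $u=x_i^\ast$. By \eqref{eq:burn}, the right side has mean at most $\frac{3l}8\sum_s\E\|\bfx_s-\bfx^\ast\|^2+Cn\alpha^2t/l$. Rearranging proves the claim. \hfill$\square$

\subsection{Unbounded Horizon}
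In this subsection the adjacency relation, $\epsilon$ and $\delta$ are arbitrary. For a probability measure $q$ on $\mcY$, write $f(x,q)=\int f(x,y)\,dq(y)$ and
\[
\gap_f(x,q)=\max_uf(u,q)-f(x,q).
\]
A \emph{response rule} $\sfr$ assigns an action to every $q$. Put $\Loss_f(\sfr)=\sup_q\gap_f(\sfr(q),q)$, and define the static value
\[
\mathcal V(\mcF)=\inf_{\mathcal M}\,\sup_{f\in\mcF}\E\,\Loss_f(\mathcal M(f)).
\]
The infimum is over private maps $\mathcal M$ that output response rules with measurable values and losses.

\begin{theorem}\label{thm:forever}
Let $\mcF$ be a uniformly bounded and equicontinuous class of payoffs concave in $x$, and let $T=\infty$.

(i) We have
\[
\lim_{T_0\to\infty}\Ropt(\mcF)=\lim_{T_0\to\infty}\Rone(\mcF)=\mathcal V(\mcF).
\]

(ii) Suppose also that every $f\in\mcF$ satisfies $0<l\le-\partial_x^2f\le\beta$ and $\phi(-1,y)\ge0\ge\phi(1,y)$. Then one-shot strategies that release only a perturbed payoff $\hat f\in\mcF$ attain this limit within the factor $4\beta/l$.
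\end{theorem}
\noindent{\it Proof.} Fix $\eta\in(0,1/2)$. In this proof, the constants in $O(\eta)$ depend only on the uniform bound of $\mcF$. Partition $\mcY$ into finitely many Borel cells on which every $f(x,\cdot)$ varies by at most $\eta$, and choose a point in each cell. Let $Q$ be a finite $\eta$-net, in $\ell_1$, of the distributions on these points. Every $q$ can be rounded to some $[q]\in Q$ with $|f(x,q)-f(x,[q])|=O(\eta)$ for all $f$ and $x$.

\emph{From a strategy to a rule.} Let $\pi$ be private. Choose $t_0=0$ and times $t_j\ge T_0$ with $t_{j-1}\le\eta t_j$. In phase $(t_{j-1},t_j]$, an exploring opponent draws $q_j$ uniformly from $Q$ and plays independent samples from $q_j$. Let $X_j$ be the player's average action in that phase, and put
\[
a_j(q)=\E\big[\gap_f(X_j,q)\mid\text{earlier phases},\ q_j=q\big].
\]
For fixed $f$ and $j$, consider a second opponent. It explores until $t_{j-1}$ and then uses a $q$ that maximizes $a_j(q)$. Compare the player with a best response to this $q$. Since moves are simultaneous and $f$ is concave,
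\[
\E R_{t_j}/t_j\ge\E\max_qa_j(q)-O(\eta).
\]
The earlier phases have the same law for both opponents. Against the exploring opponent, therefore,
\begin{equation}\label{eq:explore}
\E\max_{q\in Q}a_j(q)\le\Reg(\pi)+O(\eta)\quad\text{for all }j,f.
\end{equation}

Simulate $N$ phases against the exploring opponent. For $q\in Q$, let $N_q$ count the phases with $q_j=q$, and let $\sfr(q)$ be the average of their $X_j$, or $0$ if $N_q=0$. This opponent does not depend on $f$, so conditioning on $(q_j)$ shows that $\sfr$ is private. By concavity,
\[
N_q\,\gap_f(\sfr(q),q)\le\sum_{j\le N}\mathbf 1\{q_j=q\}\,\gap_f(X_j,q).
\]
The $j$th summand is bounded and has conditional mean $a_j(q)/|Q|$. So the sum differs from $\sum_ja_j(q)/|Q|$ by a martingale whose $L^2$ norm is $O(\sqrt N)$. Likewise $N_q-N/|Q|$ has $L^2$ norm $O(\sqrt N)$. For large $N$, uniformly in $f$, \eqref{eq:explore} yields
\[
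\E\max_{q\in Q}\gap_f(\sfr(q),q)\le\Reg(\pi)+O(\eta).
\]
Extend $\sfr$ by $\sfr(q)=\sfr([q])$ and let $\eta\to0$. This shows $\mathcal V(\mcF)\le\Ropt(\mcF)$ for every $T_0$.

\emph{From a rule to a strategy.} We use Blackwell's theorem \cite{Bl} for finite games with vector payoffs. Suppose that against each mixed action of the opponent, some reply has its expected payoff in a given closed convex set. Then a randomized strategy keeps the expected distance of the average payoff from that set at $O(t^{-1/2})$, uniformly over opponents.

Let the player choose forecasts $q_t\in Q$. Let $\omega_t$ have one block for each element of $Q$. Its block $q_t$ is the indicator vector of the cell of $y_t$ minus $q_t$, and its other blocks are zero. Since $Q$ is a net, Blackwell's condition holds for the $\ell_1$-ball of radius $\eta$. Hence some forecaster, which does not use $f$, ensures $\E\|\sum_{s\le t}\omega_s\|_1\le2\eta t$ for all large $t$.

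The player draws $\sfr=\mathcal M(f)$ once and plays $x_t=\sfr(q_t)$. Grouping rounds by forecast gives
\[
R_t^+\le t\,\Loss_f(\sfr)+2\eta t+2\|f\|_\infty\Big\|\sum_{s\le t}\omega_s\Big\|_1 .
\]
Thus $\lim_{T_0}\Rone(\mcF)\le\mathcal V(\mcF)$, which proves (i).

For (ii), fix a countable subset of $\mcF$ that is dense in the uniform norm. Given $\sfr$, choose $\hat f$ in it with
\[
\Loss_{\hat f}(\sfr)\le\inf_{g\in\mcF}\Loss_g(\sfr)+\eta\le\Loss_f(\sfr)+\eta .
\]
This is post-processing. By strong concavity, the best responses of $f$ and $\hat f$ to any $q$ both lie within $\sqrt{2(\Loss_f(\sfr)+\eta)/l}$ of $\sfr(q)$. The best response of $f$ is a stationary point. So the best-response rule of $\hat f$ has loss at most $(4\beta/l)(\Loss_f(\sfr)+\eta)$ for $f$. Use this rule in the strategy above. \hfill$\square$

\begin{remark}
Responding to calibrated forecasts is due to Foster and Vohra \cite{FV}, and the forecaster above is that of \cite{MS}. See \cite{BS} for learning with general response rules. The new step is the converse, which extracts a private rule from an arbitrary private strategy. For the LQ payoffs and the adjacency of \cite{CS}, with interior best responses, $\beta=l$. Thus some LQ payoff perturbation is within a factor $4$ of optimal in the long run.
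\end{remark}

\section{Linear-quadratic Games}\label{sec:lq}
Let $\psi:\mcY\to\mathbb R^k$ be a public continuous map with $\|\psi(y)\|_1\le1$, whose range contains the $k$ standard basis vectors. Let $\mcQ_{k,l}\subset\mcF_l$ consist of the payoffs
\[
f_\theta(x,y)=-\frac l2x^2+x\,\theta^\top\psi(y),\qquad\theta\in[-1,1]^k .
\]
Adjacency now means $\|\theta-\theta'\|_\infty\le\mu$. We call a neighbor profile at which $\theta^\top\psi(y)\equiv\theta_j$ \emph{profile $j$}. For $l=1$, these are LQ payoffs whose network effect has $k$ private coefficients. For $l=0$, they describe a player who mixes two actions against $k$ neighbor profiles. Assumption~\ref{as:par} is in force throughout this section.

\subsection{Private Release of Signs}
The first lemma is group privacy. The second is a variant of the fingerprinting bounds of \cite{BUV,SU}, which we prove in the form needed here.

\begin{lemma}\label{lem:group}
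Consider a private map on a convex set of vectors $\theta$. If $\|\theta-\theta'\|_\infty\le\sigma\Lambda$ and $0<\Lambda\le L/2$, then
\[
\Prob_\theta(E)\le e^{\Lambda+1}\Prob_{\theta'}(E)+0.03 .
\]
\end{lemma}
\noindent{\it Proof.} Join $\theta$ to $\theta'$ in $\lceil\Lambda/\epsilon\rceil$ adjacent steps. The multiplicative factor is at most $e^{\Lambda+1}$. The additive term is at most $\delta e^{\Lambda+1}/\epsilon\le e\sqrt\delta/\epsilon<0.03$. \hfill$\square$

\begin{lemma}\label{lem:signs}
Let $a>0$, and let a private map send $\theta\in[-3a,3a]^m$ to $X\in\{\pm1\}^m$. Suppose that $\Prob_\theta(X_j\ne\operatorname{sign}\theta_j)\le0.01$ whenever $|\theta_j|\ge a$. Then $a\ge c\sigma\sqrt{m\min\{m,L\}}$.
\end{lemma}
\noindent{\it Proof.} If $2a\le\sigma$, apply Lemma~\ref{lem:group} with $\Lambda=1$ to $\pm(a,\dots,a)$. This gives $0.99\le0.01e^2+0.03$, which is false. So $a>\sigma/2$, and we may assume $m\ge200$.

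Put $\Lambda=\min\{L/2,m/200\}\ge1$ and
\[
N=\big\lceil\sqrt{8m(\Lambda+4)}\big\rceil\le m/2,\qquad\zeta=2aN/m\le a .
\]
Draw $\xi$ uniformly from $[-2a,2a]^m$ and, independently, $s$ uniformly from $\{\pm1\}^m$. Let $\theta=\xi+\zeta s$ and $Z=\sum_js_jX_j$.

First run the map on $\theta$. Call $j$ exposed if $|\theta_j|>2a-\zeta$. For such $j$, we have $|\theta_j|\ge a$ and $s_j=\operatorname{sign}\theta_j$. The number of exposed indices is binomial with integer mean $N$, so it is at least $N$ with probability at least $1/2$. By Markov's inequality, more than $N/4$ of them have $X_j\ne s_j$ with probability at most $0.04$. Given $(\theta,X)$, the other $s_j$ are independent uniform signs. Hence $\Prob(Z\ge N/2)\ge0.46/2=0.23$.

Now run the map on $\xi$. Then $X$ is independent of $s$, so $\Prob(Z\ge N/2)\le e^{-N^2/(8m)}\le e^{-\Lambda-4}$.

If $\zeta\le\sigma\Lambda$, apply Lemma~\ref{lem:group} for each $(\xi,s)$ and average. This gives $0.23\le e^{-3}+0.03$, which is false. Thus $a>\sigma\Lambda m/(2N)\ge c\sigma\sqrt{m\Lambda}$. \hfill$\square$

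\subsection{An Opponent with Hidden Directions}
Lemma~\ref{lem:signs} will let an opponent extract one sign each time the elapsed time grows by a constant factor. For small $\delta$ this is not enough. We also need an opponent against whom a player with no information about her payoff has small regret only with exponentially small probability.

Fix integers $K\ge2$ and $h\ge1$, and set
\[
M=3072,\qquad D=KMh,\qquad H=16KD .
\]
Divide $H$ rounds into $16K^2$ blocks, and each block into $M$ segments of $h$ rounds. Given real numbers $z_1,\dots,z_H$, we define $b_t\in\{\pm1\}$ and $w_t\in\{-1,0,1\}$. Their partial sums are $A_t$ and $W_t$, with $A_0=W_0=0$.
\begin{itemize}
\item Put $p_t=-8A_{t-1}/D$. Set $b_t=1$ if $p_t\ge z_t$, and $b_t=-1$ otherwise.
\item Each block has an independent uniform sign $s$. At the first round $t$ of each of its segments, compute $d=W_{t-1}/D-p_t$. Use $w=s\,\mathbf 1\{sd\ge0\}$ throughout that segment.
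\item If $|W|\ge D$ at the start of a block, \emph{halt}: use $w=0$ in all remaining rounds.
\end{itemize}
The part $b$ lets us replace $z$ by the slowly moving sequence $p$. The part $w$ pushes in a hidden direction whenever this is free relative to a quadratic potential. The resulting scale $H/K$ for order $K^2$ blocks also appears in switching-constrained optimization \cite{CYLK}. Here the player may change her action in every round.

\begin{lemma}\label{lem:hidden}
Let $S(u)=\sum_{t\le H}(b_t+w_t)(u-z_t)$. For every fixed sequence $z$, we always have $S(\pm1)\ge-3D$, and
\[
\Prob\big(\max\{S(1),S(-1)\}<D/4\big)\le e^{-2K^2}.
\]
\end{lemma}
\noindent{\it Proof.} Since $(b_t+w_t)(p_t-z_t)\ge0$, replacing $z_t$ by $p_t$ can only decrease $S(u)$. For $u=\pm1$,
\[
\sum_tb_t(u-p_t)=uA_H+\frac{4(A_H^2-H)}D\ge-\frac D{16}-\frac{64D}M .
\]
Within a segment, $W$ moves in the direction $w$, and $p$ moves by at most $8h/D$. Hence $w_t(W_{t-1}/D-p_t)\ge wd-8h/D$. Also $\sum_tw_tW_{t-1}\le W_H^2/2$ and $8hH/D=128D/M$. Since $192/M=1/16$, we obtain
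\begin{equation}\label{eq:potential}
S(u)\ge uW_H-\frac{W_H^2}{2D}+G-\frac D8,
\end{equation}
where $G=h\sum_{\text{segments}}wd$ is a sum of nonnegative terms. The halting rule gives $|W_H|\le D+Mh\le3D/2$. The first claim follows.

Condition on the signs before a block that has not halted, and compare its two possible signs. Let $d_i^{+}$ and $d_i^{-}$ be the resulting values of $d$ in segment $i=0,\dots,M-1$. The sequence $p$ is the same in both cases, so $d_0^+=d_0^-$. If $d_i^+\ge d_i^-$, then $d_i^+\ge0$ or $d_i^-\le0$. So the value of $w$ for the sign $+$ exceeds that for the sign $-$ by at least $1$. By induction, $d_i^+-d_i^-\ge ih/D$.

The two possible contributions of the block to $G$ therefore sum to
\begin{align*}
&h\sum_i\big(\max\{d_i^+,0\}+\max\{-d_i^-,0\}\big)\\
&\qquad\ge\frac{h^2M(M-1)}{2D}\ge\frac D{4K^2}.
\end{align*}
Call a block good if it is halted or contributes at least $D/(8K^2)$. Each block is good with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, at least $4K^2$ blocks are good, except with probability $e^{-2K^2}$.

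On that event, choose $u$ with $uW_H=|W_H|$ in \eqref{eq:potential}. If halting occurred, then $D\le|W_H|\le3D/2$, and the first two terms sum to at least $3D/8$. Otherwise their sum is nonnegative and $G\ge D/2$. In both cases $S(u)\ge D/4$. \hfill$\square$

\subsection{Minimax Regret}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:par} hold. For all $k\ge1$, $l\in[0,1]$ and $T_0\le T\le\infty$,
\begin{align}
\Ropt(\mcQ_{k,l})&\asymp\Psi_l\big(\Gamma(k,J)\big),\label{eq:main1}\\
\Rone(\mcQ_{k,l})&\asymp\Psi_l\big(\Gamma(k,\infty)\big).\label{eq:main2}
\end{align}
If $\mcY$ is a box with nonempty interior, then
\begin{equation}\label{eq:main3}
\Ropt(\mcF_l)\asymp\Psi_l\big(\Gamma(\infty,J)\big),\quad\Rone(\mcF_l)\asymp1 .
\end{equation}
\end{theorem}
\noindent{\it Proof.} \emph{Step 1: the one-shot upper bound.} Put $\alpha=\sigma\sqrt{k\min\{k,L\}}$, so that $\Gamma(k,\infty)=\min\{1,\alpha\}$. We may assume $\alpha\le1$. We first construct a private $\hat\theta$ with $\E\|\hat\theta-\theta\|_\infty^2\le C\alpha^2$.

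If $k\le L$, add noise $Z$ with density proportional to $\exp(-\|z\|_\infty/(2\sigma))$, as in \cite{HT,SU}. This is $(\epsilon/2,0)$-differentially private. The variable $\|Z\|_\infty/(2\sigma)$ has the $\mathrm{Gamma}(k,1)$ law, so $\E\|Z\|_\infty^2=4\sigma^2k(k+1)$.

If $k>L$, use \cite[Theorem 1]{GKM}: for $\epsilon\le1$ and $0<\delta\le1/2$, any $k$ queries of sensitivity $\mu$ can be answered privately with expected $\ell_\infty$ error at most $C\sigma\sqrt{kL}$. Take the coordinatewise median of three independent runs with parameters $(\epsilon/3,\delta/3)$. If the runs have errors $e_1,e_2,e_3$, the squared error of the median is at most $e_1e_2+e_1e_3+e_2e_3$. Its mean is at most $C\alpha^2$.

Clip $\hat\theta$ to $[-1,1]^k$. Run the gradient step of Algorithm~\ref{alg:pc} with $\hat\phi=\partial_xf_{\hat\theta}$, $c_t=0$ and $\nu=\max\{l,\alpha\}$. The sum in \eqref{eq:master} is at most $\nu V_t(u)/4+t\|\hat\theta-\theta\|_\infty^2/\nu$. This proves the upper bound in \eqref{eq:main2}.

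\emph{Step 2: the general upper bound.} If $9J>4k$, then $\Gamma(k,J)\asymp\Gamma(k,\infty)$, and Step 1 applies. Let $9J\le4k$. If $k>\min\{L,1/\sigma\}$, then $\Gamma(k,J)=\Gamma(\infty,J)$, and Theorem~\ref{thm:upper}(ii) applies.

In the remaining case $\Gamma(k,J)=\sigma\sqrt{kJ}$. Let $\hat\theta$ be $\theta+Z$ clipped to $[-1,1]^k$, and run Algorithm~\ref{alg:pc} with
\[
\hat\phi=\partial_xf_{\hat\theta},\quad\zeta=8\sigma k,\quad K=\big\lfloor\sqrt{4k/(9J)}\big\rfloor .
\]
By Lemma~\ref{lem:bits}, the bits cost at most $4k\mu/\zeta=\epsilon/2$. So the strategy is $(\epsilon,0)$-differentially private. We have $\zeta/K\asymp\sigma\sqrt{kJ}$ and $K\le1/\sigma$. The inequality $(v^+)^2\le3e^{v/2}$ and the Gamma moment generating function give
\[
\E\Delta^2\le12\sigma^2\,2^ke^{-2k}\le12\sigma^2 .
\]
Theorem~\ref{thm:upper}(i) and \eqref{eq:burn} prove the upper bound in \eqref{eq:main1}.

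\emph{Step 3: a lower bound by probing.} Fix a private strategy $\pi$. Set
\[
m=1+\lfloor\log_{100}(T/T_0)\rfloor\asymp J,\qquad m'=\min\{k,m\},
\]
and put $t_0=0$ and $t_j=100^{j-1}T_0$. For $j\le m'$, the opponent plays profile $j$ during phase $(t_{j-1},t_j]$. Let $X_j$ be the sign of the player's average action in this phase, with ties broken arbitrarily.

Let $0<a\le1/3$, $\|\theta\|_\infty\le3a$ and $\lambda=a/(l+a)$. Note that $a\lambda=\Psi_l(a)$ and $l\lambda\le a$. Suppose that $|\theta_j|\ge a$ and $X_j\ne\operatorname{sign}\theta_j$. The player's total payoff in phase $j$ is then nonpositive, while the action $\lambda\operatorname{sign}\theta_j$ earns at least $a\lambda/2$ per round. In each earlier round, the player's payoff exceeds the payoff of this action by at most
\[
3a\lambda+\frac{l\lambda^2}2+\max_{|x|\le1}\Big(3a|x|-\frac{lx^2}2\Big)\le13a\lambda .
\]
Hence $R_{t_j}\ge\Psi_l(a)t_j/4$. By Markov's inequality, a wrong sign has probability at most $4\Reg(\pi)/\Psi_l(a)$.

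The vector $X$ is private. Take $a$ to be the smaller of $1/3$ and half the bound of Lemma~\ref{lem:signs} in dimension $m'$. Then some error probability must exceed $0.01$, and so
\begin{equation}\label{eq:probe}
\Reg(\pi)\ge c\,\Psi_l\Big(\min\big\{1,\sigma\sqrt{m'\min\{m',L\}}\big\}\Big).
\end{equation}

If $\pi$ is one-shot, its single release suffices to simulate $k$ separate plays of length $T_0$, one against each constant profile. The resulting $k$ signs are jointly private. Thus \eqref{eq:probe} holds with $m'=k$, which completes \eqref{eq:main2}.

\emph{Step 4: a lower bound by hidden directions.} Put
\[
\Lambda=\min\{k,L,1/\sigma\}/(500M).
\]
If $\Lambda<100m$, then $\min\{m',L\}\ge c\min\{k,L,1/\sigma\}$, and \eqref{eq:probe} already gives \eqref{eq:main1}. So assume $\Lambda\ge100m$, and set
\[
K=\Big\lceil\sqrt{\tfrac{4\Lambda}m}\Big\rceil,\quad\zeta=\frac{\sigma\Lambda}2,\quad a=\frac\zeta{256K},\quad\lambda=\frac a{l+a}.
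\]
Then $4\Lambda\le K^2m\le5\Lambda$, and $a\asymp\sigma\sqrt{\Lambda m}\asymp\Gamma(k,J)$.

In each phase $j\le m$, the opponent will run the construction of Lemma~\ref{lem:hidden} afresh, with the largest segment length that fits. Denote its parameters by $H_j$ and $D_j$. Assumption~\ref{as:par} gives $H_j\ge t_j/2$. Therefore
\begin{equation}\label{eq:Dj}
D_j\ge\frac{t_j}{32K},\qquad\sum_{i<j}D_i\le\frac{t_{j-1}}{16K}\le\frac{D_j}{50}.
\end{equation}

We now choose a random payoff. For each segment $i$ of each phase, reserve six profiles $(i,o,b)$, with $o\in\mathbb Z_3$ and $b=\pm1$. Draw independent uniform keys $\chi_i\in\mathbb Z_3$. Let $\langle v\rangle\in\{-1,0,1\}$ represent $v\in\mathbb Z_3$, and set
\[
\theta_{(i,o,b)}=\zeta\big(b+\langle o-\chi_i\rangle\big).
\]
All other coordinates of $\theta$ are zero. One of them serves as a neutral profile, played in the rounds left over in each phase. This uses $96K^2Mm+1\le k$ profiles, and $\|\theta\|_\infty\le\sigma\Lambda\le1$.

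Let $\hat x_t$ be the mean action that $\pi$ prescribes at the current history \emph{for the payoff $f_0$}, that is, for $\theta=0$. The opponent computes $b_t$ and $w_t$ from $z_t=\hat x_t/\lambda$. In segment $i$ it plays profile $(i,\,w_t+\chi_i,\,b_t)$. Thus
\[
\theta^\top\psi(y_t)=\zeta(b_t+w_t).
\]
For fixed keys and signs, this is a deterministic opponent that uses only the earlier history.

Let $R_t$ denote the regret of the history as evaluated with $f_\theta$, whichever payoff the player holds. Let $E$ be the event that $R_{t_j}<\Psi_l(a)t_j/2$ for more than $m/2$ indices $j$. We first bound its probability when the player holds $f_0$.

In that case each label $w+\chi_i$ is uniform given the signs and the history before its segment. Also $b_t$ is a function of the earlier history. So the entire history is independent of the signs. Conditionally on the history, $z$ is fixed, and Lemma~\ref{lem:hidden} applies independently to the $m$ phases. Call phase $j$ successful if $\max_{u=\pm1}S_j(u)\ge D_j/4$. At least $m/2$ phases are successful, except with probability
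\[
2^me^{-K^2m}\le e^{-3\Lambda}.
\]

Next, the sum $\sum_t\theta^\top\psi(y_t)(x_t-\hat x_t)$ is a martingale given the keys and signs. Each increment lies in a predictable interval of length $4\zeta$. By Azuma--Hoeffding and \eqref{eq:Dj}, its value at $t_j$ exceeds $\zeta\lambda D_j/16$ with probability at most $\exp(-c\lambda^2T_0/K^2)$. We have $\lambda/K\ge a/(2K)\ge c\sigma$ and $\Lambda\le1/\sigma$. For large $C_0$, this probability is therefore at most $e^{-4\Lambda}$. A union bound over $j$ gives $e^{-3\Lambda}$.

Outside these two exceptional events, take a successful phase $j$ and its maximizing $u$. Compare the player with the action $\lambda u$, and use $S_i(u)\ge-3D_i$ in the earlier phases. By \eqref{eq:Dj},
\begin{align*}
R_{t_j}&\ge\zeta\lambda\Big(\frac{D_j}4-3\sum_{i<j}D_i-\frac{D_j}{16}\Big)-\frac{l\lambda^2t_j}2\\
&\ge\frac{\zeta\lambda D_j}8-\frac{a\lambda t_j}2\ge\frac{\Psi_l(a)\,t_j}2 .
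\end{align*}
So $E$ has probability at most $2e^{-3\Lambda}$ when the player holds $f_0$.

For each fixed choice of keys and signs, apply Lemma~\ref{lem:group} to $\theta$ and $0$ against the corresponding opponent, and then average. When the player holds $f_\theta$, the probability of $E$ is at most $2e^{1-2\Lambda}+0.03\le1/2$. Consequently
\[
\Reg(\pi)\ge\frac1m\sum_{j\le m}\frac{\E R_{t_j}^+}{t_j}\ge\frac{\Psi_l(a)}8 .
\]
This completes \eqref{eq:main1}.

\emph{Step 5: general payoffs.} On a box, smooth bumps with disjoint supports provide a map $\psi$ for every $k$. A private strategy for $\mcF_l$ restricts to a private strategy for each $\mcQ_{k,l}$, and the same is true of one-shot strategies. Letting $k\to\infty$ gives the lower bounds in \eqref{eq:main3}. The upper bounds are Theorem~\ref{thm:upper}(ii) and $R_t\le4t$. \hfill$\square$

\begin{remark}
The payoffs in Step 5 are infinitely differentiable, and they are strongly concave when $l>0$. So the $C^2$ and concavity assumptions of \cite{CS} do not by themselves make one perturbation useful for learning. Some bound on the complexity of the dependence on $y$ is necessary.
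\end{remark}

\section{Examples}\label{sec:examples}
We evaluate Theorem~\ref{thm:main} for $l=0$. For $l=1$, every regret rate is squared.
\medskip

{\noindent\bf Example 1} (When to perturb once) Let $\delta=0$ and $k\le1/\sigma$. One perturbation gives regret of order $\sigma k$ at every horizon. The optimum is of order $\sigma\sqrt{k\min\{k,J\}}$. The two have the same order only when $T\ge T_0e^{ck-1}$. For $k\asymp\sigma^{-1/2}$ and $T=2T_0$, one perturbation gives $\sigma^{1/2}$, and so does the guarantee for Algorithm~\ref{alg:pc} with $\hat\phi=0$. Their combination gives the optimal rate $\sigma^{3/4}$.
\medskip

{\noindent\bf Example 2} (Pure and approximate privacy) Consider general concave payoffs and $T=2T_0$. The optimal regret is of order $\sigma\sqrt L$ when $L\le1/\sigma$. It is of order $\sqrt\sigma$ when $\delta=0$. Pure privacy thus changes the exponent, although the action is a single number.
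\medskip

{\noindent\bf Example 3} (Lifetime of a privacy budget) Consider general concave payoffs and a target average regret $\rho$ with $C\sigma\sqrt{\min\{L,1/\sigma\}}\le\rho\le c$. The largest horizon at which this target can be met satisfies
\[
\ln\frac T{T_0}\asymp\rho^2\max\Big\{\frac\epsilon\mu,\ \frac{\epsilon^2}{\mu^2\ln(1/\delta)}\Big\}.
\]

\section{Conclusion}\label{sec:conclusion}
We determined the regret that a private payoff function forces on a learning player with a scalar action. Perturbing once is exactly optimal over an unbounded horizon. With $k$ private coefficients and $J\le k$, it loses a factor of order $\sqrt{k/J}$ in $\Gamma$ whenever its own rate is nontrivial. The Perturb-and-Correct algorithm removes this loss, and it remains optimal for general concave payoffs. Vector actions and the optimal burn-in remain open. So does the sharp finite-horizon dependence on the degree for the affine network effects of \cite{CS}, whose geometry differs from that of $\mcQ_{k,l}$.

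\end{document}
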